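\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{myassum}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Ran}{Ran}
\title{\bf Global Solvability and Limit Cycles of the Coupled Risk-Sensitive Riccati Equations for Fully Coupled FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Lin and Shi derived a pair of coupled Riccati equations for linear-exponential-quadratic control of fully coupled forward-backward SDEs with additive noise, and solved it on short intervals. We ask what becomes of this pair when the horizon grows. The pair characterizes the linear time-consistent equilibria of the control problem. Suppose that the coefficients are constant, the running cost is nonnegative with a positive definite control weight, and the risk-sensitive parameter satisfies $\theta\ge0$. We prove, in all dimensions, that the pair is solvable on every horizon, for every terminal coupling and every positive definite terminal weight, if and only if two conditions hold. The backward state must enter the forward equation only in the directions in which the control enters it, and $\theta\sigma\sigma^\top\le D_1R_{44}^{-1}D_1^\top$, where $\sigma$ and $D_1$ are the noise and control matrices of the forward equation and $R_{44}$ is the control weight. In dimension one, with positive definite weights and $D_1\ne0$, the exact range of $\theta$ is found on the whole real line. Global solutions need not converge: in a scalar example with positive definite running weights, all solutions with nonnegative terminal weight, except one, approach periodic orbits. When the signs of $\theta$ and of the state weights are left free, the scalar pair is a generic planar quadratic system, and the supremum of its number of limit cycles is the Hilbert number $H(2)$.

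\vspace{2mm}
\noindent{\bf Keywords:}\quad forward-backward stochastic differential equation, risk-sensitive control, coupled Riccati equations, time-consistent equilibrium, limit cycle.

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20,\quad 60H10,\quad 49N10,\quad 34C07

\section{Introduction}

The linear-exponential-quadratic (LEQ) problem goes back to Jacobson \cite{Jacobson73} and Whittle \cite{Whittle81}; see also Lim and Zhou \cite{LZ05} and Duncan \cite{Duncan13}. For a forward system with additive noise, its solution is a feedback given by one Riccati equation. The dependence on the horizon is well understood. For positive weights, a controllable system and a small enough risk-sensitive parameter, the Riccati solution exists on every horizon and converges to a limit that does not depend on the terminal weight.

When the dynamics depend on expectations of the future, the state equation is a forward-backward stochastic differential equation (FBSDE). The risk-neutral linear-quadratic problem for fully coupled FBSDEs was studied by Hu et al. \cite{HJX23}. Lin and Shi \cite[Section 5]{LS23} considered the scalar LEQ problem. Apart from terms that do not affect the Riccati equations, their system is
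\begin{equation}\label{intro}
\left\{\begin{aligned}
dX&=(A_1X+B_1Y+D_1u)\,dt+\sigma\,dW,\\
-dY&=(A_2X+B_2Y+D_2u)\,dt-Z\,dW,\qquad Y(T)=GX(T).
\end{aligned}\right.
\end{equation}
They obtained a linear feedback from two coupled Riccati equations, \cite[(5.10) and (5.15)]{LS23}. One governs the cost and the other the decoupling relation $Y=\beta X$. They proved solvability near the terminal time and left the general case open.

Control problems for FBSDEs are time-inconsistent (Wang et al. \cite{WYZ}), and we show below that the feedback of \cite{LS23} is a time-consistent equilibrium. In economics such equilibria are known as discretionary policies (Cohen and Michel \cite{CM88}, Blake and Kirsanova \cite{BK12}). For risk-neutral FBSDEs, global solvability of equilibrium Riccati equations was proved by L\"u and Ma \cite{LM23} in dimension one, with nondegenerate control in the diffusion, and by L\"u et al. \cite{LMW25} in any dimension. The theorem of \cite{LMW25} allows multiplicative noise and weights depending on the initial time, which we do not consider. It requires that $Y$ be absent from the forward equation and that the cost contain a positive definite weight on the initial value of $Y$. For related equations of Stackelberg games, L\"u et al. \cite{LMW26} treat dimension one, and higher dimensions under a full rank condition. These results give sufficient conditions.

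The long-horizon behavior of coupled Riccati equations has mostly been studied for Nash games. Weeren et al. \cite{WSE99} proved convergence for scalar two-player differential games, and Salizzoni et al. \cite{SHK25} observed cycles numerically in discrete-time games. To our knowledge, the corresponding question has not been asked for the pair of \cite{LS23}:
\begin{center}
\emph{Does the feedback exist on every horizon, and does it settle down as the horizon grows?}
\end{center}
Our answers, for constant coefficients and a positive definite control weight $R_{44}$, are the following.
\begin{itemize}
\item Let $\theta\ge0$ and let the running cost be nonnegative. In any dimension, the pair is globally solvable for all $G$ and all positive definite terminal weights if and only if $\Ran B_1\subseteq\Ran D_1$ and $\theta\sigma\sigma^\top\le D_1R_{44}^{-1}D_1^\top$ (Theorem \ref{main}). Thus a coupling inside $\Ran D_1$ may be arbitrarily large, while an arbitrarily small coupling outside it causes blow-up for some terminal data. The criterion is new also for $\theta=0$.
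\item In dimension one, with a positive definite running weight and $D_1\neq0$, we find all real $\theta$ for which the pair is globally solvable. In contrast with the forward problem, a sufficiently risk-seeking controller can also produce blow-up (Theorem \ref{window}).
\item With a positive definite running weight, controllability and a strict form of the above inequality, the global solutions are bounded uniformly in the horizon (Theorem \ref{bounded}). They need not converge, even in dimension one and even for $\theta=0$ (Theorem \ref{cycle}).
\item If $\theta$ and the state weights may have any sign, then bounding the number of limit cycles of the scalar pair is exactly Hilbert's sixteenth problem for quadratic systems (Theorem \ref{hilbert}).
\end{itemize}

Section 2 sets up the problem. The results in general dimension are stated in Section 3 and proved in Section 4. Section 5 treats dimension one, and Section 6 lists what remains open.

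{\bf Notations.} We write $\mathcal S^n_+$ and $\bar{\mathcal S}^n_+$ for the positive definite and the positive semi-definite symmetric $n\times n$ matrices. For a matrix, $|\cdot|$ is the Frobenius norm, $\Ran$ the range and $\adj$ the adjugate. The letter $C$ denotes constants that may change from line to line.

\section{Problem formulation}

Let $W$ be a $d$-dimensional Brownian motion with its augmented natural filtration. For $t\in[0,T)$ and $x\in\mathbb R^n$, consider \eqref{intro} on $[t,T]$ with $X(t)=x$. Here $X,Y,Z,u$ are adapted square integrable processes with values in $\mathbb R^n$, $\mathbb R^m$, $\mathbb R^{m\times d}$, $\mathbb R^k$, and the coefficients are constant matrices. Put $\Sigma:=\sigma\sigma^\top$ and
\[
\mathcal L:=\frac12\langle S_1X(T),X(T)\rangle+\frac12\int_t^T\langle R\zeta,\zeta\rangle\,dr,\quad
\zeta:=\begin{pmatrix}X\\Y\\u\end{pmatrix},\quad
R:=\begin{pmatrix}R_{11}&R_{12}&R_{14}\\R_{12}^\top&R_{22}&R_{24}\\R_{14}^\top&R_{24}^\top&R_{44}\end{pmatrix},
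\]
with $S_1$ and $R$ symmetric. The cost is the certainty equivalent
\[
J^\theta(t,x;u):=\theta^{-1}\ln\mathbb E\big[e^{\theta\mathcal L}\big]\quad(\theta\ne0),\qquad J^0(t,x;u):=\mathbb E[\mathcal L].
\]
We keep the indices of \cite{LS23}, where the index $3$ refers to $Z$. That paper also has terms in $Z$, inhomogeneous terms and a weight on $Y(0)$. These enter only its linear auxiliary equations, which are solvable as soon as the Riccati pair is \cite[Remark 5.1]{LS23}, so we omit them.

\begin{myassum}\label{A1}
$R_{44}>0$.
\end{myassum}
\begin{myassum}\label{A2}
$R\ge0$.
\end{myassum}

Assumption \ref{A1} is in force throughout. A continuous function $\Psi:[0,T]\to\mathbb R^{k\times n}$ is an \emph{admissible gain} if the equations
\begin{equation}\label{eval}
\left\{\begin{aligned}
&\dot\alpha+\alpha F+F^\top\alpha+\theta\alpha\Sigma\alpha+L^\top RL=0,&&\alpha(T)=S_1,\\
&\dot\beta+\beta F+A_2+B_2\beta+D_2\Psi=0,&&\beta(T)=G,
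\end{aligned}\right.
\end{equation}
where
\[
F:=A_1+B_1\beta+D_1\Psi,\qquad L:=(I,\beta^\top,\Psi^\top)^\top,
\]
have a solution on $[0,T]$. The second equation decouples the closed-loop FBSDE and the first evaluates its cost. As in \cite{WYZ,LMW25}, an admissible gain is an \emph{equilibrium} if, for all $t\in[0,T)$, $x\in\mathbb R^n$ and $v\in\mathbb R^k$,
\begin{equation}\label{equil}
\liminf_{\epsilon\downarrow0}\frac1\epsilon\Big[J^\theta\big(t,x;\Psi X+v\mathbf 1_{[t,t+\epsilon]}\big)-J^\theta(t,x;\Psi X)\Big]\ge0 .
\end{equation}
In each term, $X$ is the corresponding closed-loop state. Its existence and uniqueness are checked in Section 4.1.

\section{Main result}

\subsection{The coupled Riccati equations}

The \emph{Riccati pair} is the system \eqref{eval} closed by
\begin{equation}\label{gain}
\Psi=-R_{44}^{-1}\big(D_1^\top\alpha+R_{14}^\top+R_{24}^\top\beta\big).
\end{equation}
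In dimension one it coincides with \cite[(5.10) and (5.15)]{LS23}, where $(\alpha,\beta)$ is written $(\alpha_1,\beta_1)$.

\begin{mylem}\label{verif}
Let $\theta\in\mathbb R$. An admissible gain is an equilibrium if and only if it satisfies \eqref{gain}. Hence an equilibrium gain exists if and only if the Riccati pair is solvable on $[0,T]$, and it is then unique.
\end{mylem}

\begin{Remark}
Theorem 5.1 of \cite{LS23} asserts that this feedback is optimal among all controls. Its proof uses the decoupling relation for every control, and the assertion fails in general. Take $dX=0$, $X(0)=1$, $-dY=u\,dt-Z\,dW$, $G=1$, $S_1=0$ and the running cost $Y^2+u^2$. Then \eqref{gain} gives $u=0$, while a small negative constant control has a lower cost. We do not use that theorem.
\end{Remark}

\subsection{Global solvability}

\begin{mythm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\theta\ge0$. The following are equivalent.
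\begin{itemize}
\item[(i)] For every $T>0$ and every $(S_1,G)\in\mathcal S^n_+\times\mathbb R^{m\times n}$, the Riccati pair has a solution on $[0,T]$.
\item[(ii)] For some $T>0$ and every $(S_1,G)\in\mathcal S^n_+\times\mathbb R^{m\times n}$, it has a solution on $[0,T]$.
\item[(iii)] The coefficients satisfy
\begin{equation}\label{cond}
\Ran B_1\subseteq\Ran D_1\qquad\text{and}\qquad\theta\sigma\sigma^\top\le D_1R_{44}^{-1}D_1^\top .
\end{equation}
\end{itemize}
If \eqref{cond} holds and $R>0$, then (i) holds also for $S_1\in\bar{\mathcal S}^n_+$.
\end{mythm}

The criterion does not involve $A_1,A_2,B_2,D_2$ or the state weights. In particular, controllability of $(A_1,D_1)$ cannot replace the range condition. Example \ref{open} shows that it does not even give solvability for almost all terminal data. The sufficiency part extends to time-dependent coefficients (Proposition \ref{suff}).

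\begin{mythm}\label{bounded}
Let $R>0$, $\theta\ge0$ and $\Ran B_1\subseteq\Ran D_1$. Suppose that $(A_1,D_1)$ is controllable and that $\theta\sigma\sigma^\top\le\vartheta D_1R_{44}^{-1}D_1^\top$ for some $\vartheta\in[0,1)$. Then there is a constant $C$, independent of $T$, $S_1\in\bar{\mathcal S}^n_+$ and $G$, such that
\[
C^{-1}I\le\alpha(t)\le CI,\qquad|\beta(t)|\le C,\qquad 0\le t\le T-1 .
\]
\end{mythm}

\section{Proof of the main result}

\subsection{The equilibrium property}

\begin{proof}[Proof of Lemma \ref{verif}]
Let $\Psi$ be admissible, $w:=v\mathbf 1_{[t,t+\epsilon]}$ and $u=\Psi X+w$. In terms of $\eta:=Y-\beta X$, the state equation is equivalent to
\begin{align*}
dX&=(FX+f)\,dr+\sigma\,dW,\qquad f:=B_1\eta+D_1w,\\
-d\eta&=\big[(B_2+\beta B_1)\eta+(D_2+\beta D_1)w\big]dr-(Z-\beta\sigma)\,dW,\qquad\eta(T)=0 .
\end{align*}
The backward equation is linear and has deterministic data. So there is a unique solution, $Z=\beta\sigma$, and $\eta$ is deterministic, is $O(\epsilon)$ and vanishes on $[t+\epsilon,T]$. Moreover $\zeta=LX+\omega$ with $\omega:=(0,\eta^\top,w^\top)^\top$. Define $a$ and $c$ by $a(T)=0$, $c(T)=0$ and
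\begin{align*}
&\dot a+(F+\theta\Sigma\alpha)^\top a+\alpha f+L^\top R\omega=0,\\
&\dot c+\langle a,f\rangle+\tfrac12\tr(\Sigma\alpha)+\tfrac\theta2|\sigma^\top a|^2+\tfrac12\langle R\omega,\omega\rangle=0 .
\end{align*}
Put $\gamma(r,x):=\frac12\langle\alpha x,x\rangle+\langle a,x\rangle+c$ and $\xi:=\sigma^\top(\alpha X+a)$. It\^o's formula gives
\[
\mathcal L=\gamma(t,x)+\int_t^T\langle\xi,dW\rangle-\frac\theta2\int_t^T|\xi|^2dr .
\]
The process $\xi$ is Gaussian with bounded mean and covariance, so Novikov's condition for $\theta\xi$ holds on all short intervals. Its stochastic exponential is therefore a martingale \cite[Corollary 3.5.14]{KS91}, and $J^\theta(t,x;u)=\gamma(t,x)$. The function $a$ vanishes on $[t+\epsilon,T]$ and is $O(\epsilon)$ on $[t,t+\epsilon]$. Integrating the equations for $a$ and $c$, we see that the quotient in \eqref{equil} tends to
\[
\big\langle(D_1^\top\alpha+R_{14}^\top+R_{24}^\top\beta+R_{44}\Psi)(t)\,x,\,v\big\rangle+\tfrac12\langle R_{44}v,v\rangle .
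\]
This is nonnegative for all $t,x,v$ exactly when \eqref{gain} holds. Uniqueness follows because the Riccati pair is a polynomial ODE.
\end{proof}

\subsection{A non-linear transformation}

We first complete the square in $u$. For $i=1,2$, replace $A_i,B_i,D_i$ by
\[
A_i-D_iR_{44}^{-1}R_{14}^\top,\qquad B_i-D_iR_{44}^{-1}R_{24}^\top,\qquad D_iR_{44}^{-1/2},
\]
and let $Q$ be the Schur complement of $R_{44}$ in $R$. This leaves $\alpha$, $\beta$, $F$, the range condition and controllability unchanged. Also $R\ge0$ if and only if $Q\ge0$, and $R>0$ if and only if $Q>0$. From now on we use these \emph{normalized} coefficients, for which $R=\mathrm{diag}(Q,I)$ and $\Psi=-D_1^\top\alpha$. Put
\[
N:=D_1D_1^\top,\qquad K:=N-\theta\Sigma,\qquad\Lambda:=\begin{pmatrix}I\\\beta\end{pmatrix}.
\]
The inequality in \eqref{cond} now reads $K\ge0$. We also pass to the time to go $s=T-t$, and denote $d/ds$ by a prime. The Riccati pair becomes
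\begin{equation}\label{ric}
\left\{\begin{aligned}
\alpha'&=\alpha(A_1+B_1\beta)+(A_1+B_1\beta)^\top\alpha-\alpha K\alpha+\Lambda^\top Q\Lambda,&\alpha(0)&=S_1,\\
\beta'&=\beta(A_1+B_1\beta)+A_2+B_2\beta-(\beta D_1+D_2)D_1^\top\alpha,&\beta(0)&=G .
\end{aligned}\right.
\end{equation}
The first equation has the form $\alpha'=\alpha\hat F+\hat F^\top\alpha+\Lambda^\top Q\Lambda$, with $\hat F=A_1+B_1\beta-\frac12K\alpha$. By variation of constants, $\alpha(s)>0$ for all $s>0$ in the interval of existence, provided that $Q\ge0$ and $S_1>0$, or that $Q>0$ and $S_1\ge0$.

Inverting the solution is a classical device for a single Riccati equation. For the pair we invert $\alpha$ along the graph of $\beta$. Set
\[
P:=\alpha^{-1},\qquad M:=\Lambda P\Lambda^\top=\begin{pmatrix}P&P\beta^\top\\\beta P&\beta P\beta^\top\end{pmatrix},\qquad
\mathcal A:=\begin{pmatrix}-A_1&-B_1\\A_2&B_2\end{pmatrix},\qquad\mathcal D:=\begin{pmatrix}D_1\\-D_2\end{pmatrix}.
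\]

\begin{mylem}\label{key}
A curve $(\alpha,\beta)$ with $\alpha>0$ satisfies the differential equations \eqref{ric} if and only if
\begin{equation}\label{M}
M'=\mathcal AM+M\mathcal A^\top+\mathcal D(\Lambda D_1)^\top+(\Lambda D_1)\mathcal D^\top-\Lambda(N+\theta\Sigma)\Lambda^\top-MQM .
\end{equation}
If in addition $N+\theta\Sigma\ge\delta N$ with $\delta>0$, then
\begin{equation}\label{trM}
(\tr M)'+\frac\delta2|\Lambda D_1|^2+\tr(MQM)\le2|\mathcal A|\tr M+\frac2\delta|\mathcal D|^2 .
\end{equation}
\end{mylem}

\begin{proof}
With $F=A_1+B_1\beta-N\alpha$, the equations \eqref{ric} give
\[
\Lambda'=\Lambda F+\mathcal A\Lambda+\mathcal DD_1^\top\alpha,\qquad
P'=-FP-PF^\top-(N+\theta\Sigma)-P\Lambda^\top Q\Lambda P .
\]
In the derivative of $\Lambda P\Lambda^\top$ the terms containing $F$ cancel, and \eqref{M} follows. This computation shows that the right side of \eqref{M} is the image of the vector field \eqref{ric} under the differential of $(\alpha,\beta)\mapsto M$. That differential is injective, since $\alpha=M_{11}^{-1}$ and $\beta=M_{21}M_{11}^{-1}$. This proves the converse. For \eqref{trM}, take the trace in \eqref{M} and use
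\[
2\tr\big(\mathcal D(\Lambda D_1)^\top\big)\le\tfrac\delta2|\Lambda D_1|^2+\tfrac2\delta|\mathcal D|^2,\qquad
\tr\big(\Lambda(N+\theta\Sigma)\Lambda^\top\big)\ge\delta|\Lambda D_1|^2 .\qedhere
\]
\end{proof}

The matrix $\alpha^{-1/2}\Lambda^\top\Lambda\alpha^{-1/2}$ is positive semi-definite and has trace $\tr M$. Therefore
\begin{equation}\label{obs}
I+\beta^\top\beta\le(\tr M)\,\alpha .
\end{equation}

\subsection{Sufficiency and uniform bounds}

\begin{myprop}\label{suff}
Let the coefficients of \eqref{ric} be bounded measurable functions on $[0,T]$. Suppose that $Q\ge0$, that $B_1=D_1E$ with $E$ bounded and measurable, and that
\[
(\delta-1)N\le\theta\Sigma\le N\qquad\text{for some }\delta\in(0,1].
\]
Then \eqref{ric} has a unique absolutely continuous solution on $[0,T]$ for every $(S_1,G)\in\mathcal S^n_+\times\mathbb R^{m\times n}$.
\end{myprop}

\begin{proof}
It suffices to bound the maximal solution, and Lemma \ref{key} applies to it almost everywhere. By \eqref{trM} and Gronwall's inequality, on its interval of existence
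\[
\tr M(s)+\int_0^s|\beta D_1|^2dr\le C .
\]
By \eqref{obs}, the eigenvalues of $\alpha$ are bounded below by a positive constant. Next,
\[
(\ln\det\alpha)'=\tr(P\alpha')=2\tr A_1+2\tr(B_1\beta)-\tr(K\alpha)+\tr(QM).
\]
Here $\tr(K\alpha)\ge0$ and $\tr(QM)\le C$. The range condition gives $\tr(B_1\beta)=\tr(E\beta D_1)\le|E|\,|\beta D_1|$, which has a bounded integral. So $\det\alpha$ is bounded above. Together with the lower bound on the eigenvalues, this bounds $\alpha$. Then \eqref{obs} bounds $\beta$.
\end{proof}

Taking $\delta=1$ proves (iii)$\Rightarrow$(i) in Theorem \ref{main}. If $R>0$ and $S_1\ge0$, the local solution has $\alpha(s)>0$ for small $s>0$, and the proposition applies from there. This proves the last assertion of the theorem.

\begin{proof}[Proof of Theorem \ref{bounded}]
The solution is global, and $\alpha(s)>0$ for $s>0$. Since $Q>0$, we have $\tr(MQM)\ge c(\tr M)^2$ for some $c>0$. Thus \eqref{trM} gives $(\tr M)'\le C-\frac c2(\tr M)^2$. Hence $\tr M\le C$ for $s\ge\frac12$, whatever the initial data are. By \eqref{obs}, $I+\beta^\top\beta\le C\alpha$ for $s\ge\frac12$.

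Put $\kappa:=1-\vartheta>0$, so that $K\ge\kappa N$, and write $B_1=D_1E$. Then
\[
\alpha B_1\beta+\beta^\top B_1^\top\alpha\le\tfrac\kappa2\alpha N\alpha+\tfrac2\kappa\beta^\top E^\top E\beta .
\]
So there is a constant $\lambda$, independent of the initial data, such that for $s\ge\frac12$
\[
\alpha'\le\alpha A_\lambda+A_\lambda^\top\alpha-\tfrac\kappa2\alpha N\alpha,\qquad A_\lambda:=A_1+\lambda I .
\]
Equivalently, $P'\ge-A_\lambda P-PA_\lambda^\top+\frac\kappa2N$. Integrating over $[s-\frac12,s]$ gives
\[
P(s)\ge\frac\kappa2\int_0^{1/2}e^{-rA_\lambda}Ne^{-rA_\lambda^\top}dr,\qquad s\ge1 .
\]
The right side is positive definite by controllability. This bounds $\alpha$ above, and the other two bounds follow from $I+\beta^\top\beta\le C\alpha$.
\end{proof}

\subsection{Necessity}

The implication (i)$\Rightarrow$(ii) is trivial. To prove (ii)$\Rightarrow$(iii), we assume that \eqref{cond} fails and construct solutions with $S_1>0$ and arbitrarily short life span.

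\subsubsection{Failure of the inequality}

Suppose that $v^\top Kv=-2\mu<0$ for a unit vector $v$. For $\epsilon\in(0,1)$ take $G=0$ and $S_1^{-1}=I-(1-\epsilon)vv^\top$. Then $\tr M(0)\le n$. By \eqref{trM} with $\delta=1$, we have $\tr M\le C$ for $s\le1$ as long as the solution exists, with $C$ independent of $\epsilon$.

Let $\hat v:=(v^\top,0)^\top\in\mathbb R^{n+m}$ and $p:=v^\top Pv=\hat v^\top M\hat v>0$. Then $p(0)=\epsilon$ and $|M\hat v|^2\le p\tr M$. From \eqref{M},
\[
p'\le2\hat v^\top\mathcal AM\hat v+v^\top Kv\le C\sqrt p-2\mu .
\]
If $C\sqrt\epsilon<\mu$ and $\epsilon<\mu$, it follows that $p'\le-\mu$. Since $p>0$, the solution cannot be continued to $s=\epsilon/\mu$.

\subsubsection{Failure of the range condition}

We may now assume that $0\le\theta\Sigma\le N$. Then $\theta\Sigma=D_1HD_1^\top$ for a symmetric matrix $H$. Since $\Ran B_1\not\subseteq\Ran D_1$, there is a unit vector $v$ with
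\[
v^\top D_1=0,\qquad B_1^\top v\ne0 .
\]
We shall find a solution that blows up in the direction $v$.

\emph{Step 1. A square root of $M$.} For $\Xi=\binom UV\in\mathbb R^{(n+m)\times n}$, with $U\in\mathbb R^{n\times n}$, and for $\Theta\in\mathbb R^{n\times k}$, define
\[
\Phi(\Xi,\Theta):=\mathcal A\Xi+\mathcal D\Theta^\top-\tfrac12\Xi\big[\Theta(I+H)\Theta^\top+\Xi^\top Q\Xi\big].
\]
Let $\Phi_1$ consist of the first $n$ rows of $\Phi$. Suppose that a curve $(\Xi,\Theta)$ satisfies
\begin{equation}\label{dae}
\Xi'=\Phi(\Xi,\Theta),\qquad U\Theta=D_1,\qquad\det U\ne0 .
\end{equation}
Put $\alpha:=(UU^\top)^{-1}>0$ and $\beta:=VU^{-1}$. Then $\Lambda=\Xi U^{-1}$, $M=\Xi\Xi^\top$ and $\Lambda D_1=\Xi\Theta$. Also $\Lambda(N+\theta\Sigma)\Lambda^\top=\Xi\Theta(I+H)\Theta^\top\Xi^\top$. Differentiating $\Xi\Xi^\top$ gives \eqref{M}, so $(\alpha,\beta)$ solves the equations \eqref{ric}.

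\emph{Step 2. A change of time.} We remove the singularity of \eqref{dae} by multiplying by the adjugate, as is usual for implicit differential equations (see Rabier \cite{Rabier89}). Let $\Delta:=\det U$, and consider the polynomial vector field $\mathcal X$ given by
\begin{equation}\label{desing}
\frac{d\Xi}{d\tau}=\Delta\,\Phi,\qquad\frac{d\Theta}{d\tau}=-(\adj U)\,\Phi_1\Theta .
\end{equation}
Since $U\adj U=\Delta I$, its solutions satisfy
\begin{equation}\label{integrals}
\frac d{d\tau}(U\Theta)=0,\qquad\frac{d\Delta}{d\tau}=h\,\Delta,\qquad h:=\tr\big((\adj U)\Phi_1\big).
\end{equation}

\emph{Step 3. A rest point.} Let $z_0$ be the point with
\[
U_0:=I-vv^\top,\qquad\Theta_0:=D_1,\qquad V_0:=\frac{B_1^\top v}{|B_1^\top v|^2}\,v^\top(I-A_1U_0).
\]
At $z_0$ we have $\Delta=0$, $\adj U_0=vv^\top$ and $U_0\Theta_0=D_1$. Because $v^\top D_1=0$ and $v^\top U_0=0$,
\[
v^\top\Phi_1=-v^\top(A_1U_0+B_1V_0)=-v^\top .
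\]
Hence $(\adj U_0)\Phi_1\Theta_0=-vv^\top D_1=0$ and $h(z_0)=-1$. In particular, $\mathcal X(z_0)=0$.

\emph{Step 4. An orbit tending to $z_0$ with $\Delta>0$.} Let $\ell$ be the differential of $\Delta$ at $z_0$. It maps a variation $\dot U$ to $v^\top\dot Uv$, so $\ell\ne0$. Differentiating the identity $d\Delta(\mathcal X)=h\Delta$ at $z_0$ gives
\[
\ell\circ D\mathcal X(z_0)=-\ell .
\]
So $\ell$ vanishes on every generalized eigenspace of $D\mathcal X(z_0)$ with eigenvalue different from $-1$. It is therefore not zero on the stable subspace $E^s$, the sum of the generalized eigenspaces whose eigenvalues have negative real part.

By the stable manifold theorem, which does not require hyperbolicity \cite{Kelley67}, there is a $C^1$ manifold through $z_0$, tangent to $E^s$, whose points tend to $z_0$ as $\tau\to\infty$. The function $\Delta$ vanishes at $z_0$ and has a nonzero differential along this manifold. So the manifold contains a point with $\Delta>0$.

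On the orbit of that point, \eqref{integrals} shows that $U\Theta\equiv U_0\Theta_0=D_1$. It also shows that $\Delta$ stays positive and decays exponentially, since $h\to-1$. The new time $s:=\int_0^\tau\Delta\,d\tau'$ therefore ranges over a bounded interval $[0,s_*)$. In this time the orbit satisfies \eqref{dae}. By Step 1 it gives a solution of \eqref{ric} with $\alpha>0$ and
\[
\det\alpha=\Delta^{-2}\longrightarrow\infty\qquad(s\uparrow s_*).
\]
The equations are autonomous, so we may start this solution as close to $s_*$ as we like. This finishes the proof of Theorem \ref{main}. \qed

\medskip
The construction gives no information on the size of the set of bad terminal data. The next example shows that this set can have interior points for a controllable system.

\begin{Example}\label{open}\rm
Let $n=2$, $m=k=1$, $\theta=0$, $Q=0$, $A_2=0$, $B_2=D_2=0$ and
\[
A_1=\begin{pmatrix}0&0\\a&0\end{pmatrix},\qquad B_1=\binom01,\qquad D_1=\binom10 .
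\]
The pair $(A_1,D_1)$ is controllable for $a\ne0$. Write $\beta P=(\Gamma_1,\Gamma_2)$. Equation \eqref{M} gives
\[
P_{11}'=1,\quad P_{12}'=-aP_{11}-\Gamma_1,\quad P_{22}'=-2aP_{12}-2\Gamma_2,\quad\Gamma_1'=0,\quad\Gamma_2'=-a\Gamma_1-\beta P\beta^\top .
\]
Put $\mu:=P_{12}/P_{11}$, $p:=P_{22}-\mu^2P_{11}=1/\alpha_{22}$ and $\gamma:=\Gamma_2-\mu\Gamma_1$. Then $\beta P\beta^\top=\Gamma_1^2/P_{11}+\gamma^2/p$. With $g:=\Gamma_1/P_{11}$ and $c:=a+g+\mu/P_{11}$, we obtain
\[
\mu'=-c,\qquad p'=\mu^2-2\gamma,\qquad\gamma'=g\mu-\gamma^2/p .
\]
While $\mu>0$, the variables $\hat p:=p/\mu^3$ and $\hat\gamma:=\gamma/\mu^2$ satisfy
\[
\mu\hat p'=3c\hat p-2\hat\gamma+1,\qquad\mu\hat\gamma'=2c\hat\gamma-\hat\gamma^2/\hat p+g .
\]
For $c=g=1$ the right side vanishes at $(\frac13,1)$, where its Jacobian has trace $-1$ and determinant $6$. So there is a small closed ellipse $\mathcal E\subset\{\hat p>0\}$ about this point, on whose boundary the right side points strictly inward for all $(c,g)$ near $(1,1)$.

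Take $|a|$, $|P_{11}(0)-1|$, $|\Gamma_1(0)-1|$ and $\mu(0)>0$ small, and take $(\hat p,\hat\gamma)(0)$ in the interior of $\mathcal E$. The equations for $P_{11},\Gamma_1,\mu$ form a closed system. They show that $(c,g)$ stays near $(1,1)$ and that $\mu$ reaches $0$ before time $2\mu(0)$. Until then $(\hat p,\hat\gamma)$ stays in $\mathcal E$, so $\alpha_{22}=1/(\mu^3\hat p)\to\infty$. Thus, for every small $a$ and every $T>0$, blow-up before time $T$ occurs on a nonempty open set of data $(S_1,G)\in\mathcal S^2_+\times\mathbb R^{1\times2}$.
\end{Example}

\section{The one-dimensional case}

In this section $n=m=k=d=1$, as in \cite{LS23}. We keep the normalized coefficients and the time to go $s$. The equilibrium gain at the start of a problem with horizon $T$ is then $-D_1\alpha(s)$ at $s=T$.

\subsection{The exact range of the risk-sensitive parameter}

\begin{mythm}\label{window}
Let $Q>0$, $D_1\ne0$ and $\theta\in\mathbb R$. The solution of \eqref{ric} exists for all $s\ge0$, for all $S_1\ge0$ and $G\in\mathbb R$, if and only if
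\[
\theta\sigma^2\le D_1^2\qquad\text{and}\qquad(\theta\sigma^2+D_1^2)B_1^2+D_1^4Q_{22}\ge0 .
\]
\end{mythm}

\begin{proof}
For $\theta\ge0$ this is Theorem \ref{main}. Let $\theta<0$, and put $\vartheta:=\theta\sigma^2/D_1^2\le0$, $b:=|B_1|$ and $r:=D_1^2Q_{22}>0$. Replace $(\alpha,\beta)$ by $(D_1^2\alpha,\pm(\beta+D_2/D_1))$, with the sign of $B_1$. The system becomes
\[
\alpha'=2(a+b\beta)\alpha-(1-\vartheta)\alpha^2+q(\beta),\qquad\beta'=(b\beta-\alpha)\beta+c_1\beta+c_0,
\]
where $a,c_0,c_1$ are constants and $q$ is a positive quadratic polynomial with leading coefficient $r$. We have $\alpha\ge0$. Where $\beta\ge1$, the ratio $\mu:=\alpha/\beta$ satisfies
\[
(\ln\beta)'=\beta(b-\mu)+O(1),\qquad\mu'=\beta\,\chi(\mu)+O(1+\mu),\qquad\chi(\mu):=\vartheta\mu^2+b\mu+r .
\]
The second condition of the theorem says that $\chi(b)\ge0$.

Suppose that $\chi(b)\ge0$. By concavity, $b\chi(\mu)\ge r(b-\mu)$ on $[0,b]$. So the function $\ln\beta+\frac br(b-\mu)^+$ has derivative at most $C$ almost everywhere on $\{\beta\ge1\}$. It differs from $\ln\beta$ by at most $b^2/r$, so $\beta$ is bounded above on bounded intervals. Where $\beta\le-1$, we have $(\ln|\beta|)'=b\beta-\alpha+O(1)\le C$. Thus $\beta$ is bounded on bounded intervals. There $\alpha'\le C(1+\alpha)$, and the solution is global.

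Suppose that $\chi(b)<0$. Then $b>0$, and we can choose $\mu_0\in(0,b)$ with $\chi(\mu_0)<0$. For large $\beta_0$, the set $\{\beta\ge\beta_0,\ 0\le\alpha\le\mu_0\beta\}$ is forward invariant, and $\beta'\ge\frac12(b-\mu_0)\beta^2$ on it. Every solution starting there blows up.
\end{proof}

\subsection{A feedback that has no limit}

Consider the system
\begin{equation}\label{ex}
dX=(-3X+3Y+u)\,dt+dW,\qquad-dY=X\,dt-Z\,dW,
\end{equation}
with $\langle R\zeta,\zeta\rangle=\frac14X^2+\frac14Y^2+u^2$. With $\kappa:=1-\theta$ and $q:=\frac14(1+\beta^2)$, its Riccati pair is
\begin{equation}\label{exric}
\alpha'=6(\beta-1)\alpha-\kappa\alpha^2+q,\qquad\beta'=3\beta^2-3\beta+1-\alpha\beta .
\end{equation}

\begin{mythm}\label{cycle}
For every $\theta\in[0,1)$, the system \eqref{exric} has exactly one rest point with $\alpha\ge0$. For every other $(S_1,G)\in[0,\infty)\times\mathbb R$, the solution is global and approaches a nonconstant periodic orbit, and the equilibrium gain at time $0$ has no limit as $T\to\infty$.
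\end{mythm}

\begin{proof}
We first locate the rest points with $\alpha\ge0$. Since $3\beta^2-3\beta+1>0$, such a point has $\beta>0$ and
\[
\alpha=\nu(\beta):=3(\beta-1)+\frac1\beta\ge2\sqrt3-3>0.46 .
\]
So the rest points correspond to the zeros on $(0,\infty)$ of $\varphi(\beta):=6(\beta-1)\nu-\kappa\nu^2+q$. At a zero,
\begin{equation}\label{rest}
\kappa\alpha=6(\beta-1)+q/\alpha .
\end{equation}
If $\beta\le1$, this gives $6(1-\beta)\le q/\alpha<1.2$, so $\beta>0.8$. On the other hand, $\kappa\le1$ implies
\[
\varphi(\beta)\ge q+9(\beta-1)^2-\beta^{-2}>0\qquad\text{for }\beta\ge1.2 .
\]
Since $\varphi(0+)=-\infty$, a zero exists, and all zeros lie in $(0.8,1.2)$. On that interval
\[
0.65<\alpha<1.44,\qquad q<0.61,\qquad0<\nu_\beta=3-\beta^{-2}<2.4 .
\]
By \eqref{rest}, the Jacobian of \eqref{exric} at a rest point is
\[
\mathcal J=\begin{pmatrix}-\kappa\alpha-q/\alpha&6\alpha+\beta/2\\-\beta&\beta\nu_\beta\end{pmatrix}.
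\]
Using \eqref{rest} again,
\[
\tr\mathcal J=3-\alpha-\frac{2q}\alpha>3-\alpha-\frac{1.22}\alpha>0 .
\]
The last inequality holds at $\alpha=0.65$ and $\alpha=1.44$, and between them by concavity. Moreover,
\[
\frac{\det\mathcal J}\beta=6\alpha+\frac\beta2-\Big(\kappa+\frac q{\alpha^2}\Big)\alpha\nu_\beta>\alpha\,(6-2.45\cdot2.4)>0 .
\]
Hence every rest point is a source. The quantity $\det\mathcal J/\beta$ equals $d\varphi/d\beta$. So $\varphi$ has a positive derivative at each zero, and it has only one.

By Theorems \ref{main} and \ref{bounded}, every solution with $S_1\ge0$ is global, and its $\omega$-limit set is a compact subset of $\{\alpha>0\}$. A source lies in the $\omega$-limit set of no other orbit. By the Poincar\'e--Bendixson theorem, the $\omega$-limit set of every nonconstant solution is therefore a nonconstant periodic orbit. On this orbit $\alpha$ is not constant. Otherwise $\beta$ would be a periodic solution of a scalar autonomous equation, and hence constant too. So $\liminf_{s\to\infty}\alpha(s)<\limsup_{s\to\infty}\alpha(s)$.
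\end{proof}

\subsection{The number of limit cycles}

We now drop Assumption \ref{A2}, which is not imposed in \cite{LS23} and is not needed for Lemma \ref{verif}. For $D_1=\sigma=1$ the pair reads
\begin{equation}\label{planar}
\left\{\begin{aligned}
\alpha'&=-(1-\theta)\alpha^2+2B_1\alpha\beta+Q_{22}\beta^2+2A_1\alpha+2Q_{12}\beta+Q_{11},\\
\beta'&=-\alpha\beta+B_1\beta^2-D_2\alpha+(A_1+B_2)\beta+A_2 .
\end{aligned}\right.
\end{equation}
Let $H(2)\le\infty$ be the supremum of the number of limit cycles, that is, isolated periodic orbits, over all planar quadratic vector fields. We use two published results.
\begin{itemize}
\item[(a)] For each integer $j\le H(2)$, some quadratic field has at least $j$ hyperbolic limit cycles (Gasull and Santana \cite[Theorem 2]{GS}).
\item[(b)] For suitable $\lambda,\delta,\epsilon$ of modulus at most $10^{-13}$, the following system has at least four limit cycles (Shi \cite{Shi80}):
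\[
x'=\lambda x-y-10x^2+(5+\delta)xy+y^2,\qquad y'=x+x^2+(-25+8\epsilon-9\delta)xy .
\]
\end{itemize}
The reduction below is a variant of the normal form of Cherkas (see \cite{CAL03}). The point is that $\theta$ supplies the one coefficient that is fixed in the risk-neutral pair.

\begin{mythm}\label{hilbert}
Let $\theta\in\mathbb R$ and the symmetric matrix $Q$ be unrestricted.
\begin{itemize}
\item[(i)] Every field in an open dense set of planar quadratic vector fields takes the form \eqref{planar} after an affine change of variables.
\item[(ii)] The supremum of the number of limit cycles of the scalar Riccati pair equals $H(2)$.
\item[(iii)] There are data with $0<\theta<1$ for which \eqref{planar} has at least four limit cycles, along which $\alpha>0$ and the closed-loop coefficient $F=A_1+B_1\beta-\alpha$ is negative.
\end{itemize}
\end{mythm}

\begin{proof}
(i) Let $f_2$ be the quadratic part of the field. The cubic form $\det(z,f_2(z))$ has a real root $e\ne0$. In linear coordinates $(w,\beta)$ whose first basis vector is $e$,
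\[
f_2=\big(p_1w^2+p_2w\beta+p_3\beta^2,\ p_4w\beta+p_5\beta^2\big).
\]
Consider the fields for which some such $e$ gives $p_4\ne0$, $p_1\ne p_4$ and $2p_1\ne3p_4$. They form a dense set. The set is open, because $p_1\ne p_4$ means that the root is simple.

For such a field put $\kappa:=p_1/p_4\neq\frac32$ and $\alpha:=-p_4w+\tau\beta$. In the coordinates $(\alpha,\beta)$ the quadratic part is
\[
\Big(-\kappa\alpha^2+\big(p_2+(2\kappa-1)\tau\big)\alpha\beta+r\beta^2,\ \ -\alpha\beta+(p_5+\tau)\beta^2\Big)
\]
for some $r$. Choose $\tau=(p_2-2p_5)/(3-2\kappa)$. This is then the quadratic part of \eqref{planar}, with $\theta=1-\kappa$, $B_1=p_5+\tau$ and $Q_{22}=r$. The six remaining coefficients are matched by $A_1,Q_{12},Q_{11},D_2,B_2,A_2$.

(ii) Every scalar Riccati pair has degree at most two, so the supremum is at most $H(2)$. Hyperbolic limit cycles persist under small perturbations, so (a) and (i) give the reverse inequality.

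(iii) Take first $\lambda=\delta=\epsilon=0$ in (b). The vector $e=(\rho,1)$ is a root of the cubic form when $\rho^3-15\rho^2-5\rho-1=0$, and this equation has a solution in $(15,16)$. From $f_2(e)=p_1e$ and $\operatorname{div}f_2(e)=2p_1+p_4$ we get
\[
p_1=\rho^2-25\rho\in(-150,-144),\qquad p_4=-2\rho^2+5\rho+5\in(-427,-370).
\]
So $0.3<\kappa<0.5$. These bounds on $\kappa$ persist for $|\delta|,|\epsilon|\le10^{-13}$, and $\lambda$ does not affect $f_2$. By the proof of (i), Shi's system takes the form \eqref{planar} with $0<\theta<1$.

Finally, the translation $\alpha\mapsto\alpha+c$ preserves the form \eqref{planar} and the values of $\theta$ and $B_1$. It replaces $A_1$ by $A_1+\kappa c$, and hence $F$ by $F-\theta c$. For large $c$ we obtain $\alpha>0$ and $F<0$ on four of the cycles.
\end{proof}

\section{Concluding remarks}

For $\theta\ge0$ and a nonnegative running cost, the two conditions \eqref{cond} decide whether the feedback of \cite{LS23} exists on all horizons for all terminal data with $S_1>0$. Existence and boundedness do not imply convergence. In \eqref{ex}, lengthening the horizon does not produce the stationary equilibrium gain, although the rest point that defines it exists and is unique.

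Three questions are not settled here. For $\theta<0$ in higher dimensions we have only the sufficient condition of Proposition \ref{suff}. When the range condition fails, we do not know in general whether the bad terminal data have positive measure, as they do in Example \ref{open}. Finally, Theorem \ref{hilbert} allows indefinite weights. Under Assumption \ref{A2}, periodic orbits occur by Theorem \ref{cycle}, but we do not know how many limit cycles are possible.

\end{document}
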